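\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\def\mc{\mathcal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\operatorname{Err}}

\begin{document}
\begin{frontmatter}

\title{Minimum Cuts Determine the Best Accuracy of Distributed Convex Learning under CPU and Link Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network of computing centers minimizes a sum of convex losses. Each node has a budget of subgradient evaluations, and each link has a budget of messages. We determine, up to absolute constants, the smallest worst-case error that a deterministic protocol can reach in high dimension. One formula covers every connected undirected network, arbitrary node budgets, arbitrary link budgets of at least seven messages, and any mixture of smooth and nonsmooth losses. The network enters only through the minimum cut between each node and one best root. The upper bound is attained by a token of four vectors that travels along a packing of trees. The lower bound allows messages of unlimited length and an adaptive central scheduler, and it adds up the bottlenecks of all nodes with no logarithmic loss. As a consequence, the joint allocation of CPU time and traffic separates into two problems, and an order-optimal CPU allocation has a closed form that does not depend on the topology.
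\end{abstract}

\begin{highlights}
\item The minimax learning error as an explicit function of all node and link budgets.
\item A token algorithm that meets the computing and communication limits together.
\item A matching lower bound on each network, with no linear-span assumption.
\item A closed-form CPU allocation that is order-optimal on every topology.
\end{highlights}

\begin{keyword}
Distributed optimization \sep computing resource scheduling \sep minimum cut \sep tree packing \sep oracle complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec_intro}

Training a model over several computing centers consumes CPU cycles at the nodes and traffic on the links. Doostmohammadian, Gabidullina and Rabiee \cite{source}, building on work on CPU scheduling in data centers \cite{rikos}, proposed to optimize the CPU allocation and the machine learning (ML) model together under limited traffic. In their formulation the cost of an allocation is an input, and the CPU share of a node does not appear in its learning dynamics. To choose an allocation for the sake of learning, one has to know \textit{how accurate a model the network can learn from given CPU budgets at its nodes and given traffic budgets on its links}. This paper answers that question for convex losses and deterministic protocols.

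Several lines of work address parts of it. Communication rounds are bounded from below in \cite{arjevani}. Optimal running times in terms of the diameter or the spectral gap are found in \cite{scaman17,scaman18}. For nonsmooth losses, \cite{scaman18,llz} reach error $\epsilon$ with $\mc O(1/\epsilon)$ rounds and $\mc O(1/\epsilon^2)$ subgradients per node. Without a network, \cite{ws} determines the total number of gradient and proximal calls for a finite sum, and \cite{mohri} studies sampling with unequal query costs. Gradient sliding assigns separate budgets to two summands \cite{lan16,lanouyang}, and to $n$ smooth summands at the price of a factor $6^n$ \cite{kovalev}. Incremental and token methods \cite{nedic,hendrikx} pass an iterate from node to node. Cuts and tree packings are known to govern the communication complexity of many discrete problems \cite{crr,cllr}. Closest in its tools is the work of Tyurin \cite{tyurin}, who uses Gomory--Hu trees and Steiner tree packings to find, up to logarithms, the time complexity of nonconvex stochastic optimization under bandwidth limits. None of these works gives the error as a function of separate budgets for all nodes and links when the losses differ in difficulty.

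Our main result gives this function. Let node $i$ have $N_i$ queries and a loss with smoothness constant $L_i$ and nonsmoothness constant $G_i$. Let $\lambda(i,r)$ be the minimum cut between $i$ and $r$, with the message budgets $K=(K_e)$ as capacities, and let $R$ bound the distance to a minimizer. We prove that the minimax error is within absolute constant factors of
\begin{equation}\label{eq_main}
\Phi(N,K):=\min_{r}\sum_{i=1}^n\Big(\frac{L_iR^2}{\nu_{i,r}^2}+\frac{G_iR}{\nu_{i,r}}\Big)
+R\Big(\sum_{i=1}^n\frac{G_i^2}{N_i}\Big)^{1/2},
\end{equation}
where $\nu_{i,r}:=\min\{N_i,\lambda(i,r)\}$. The upper bound says that all nodes can benefit from their full maximum flows to the root at once, although these flows compete for the same links. It also says that the last term of \eqref{eq_main}, which is unavoidable even with free communication, is reached at no extra cost in traffic. The lower bound says that the bottlenecks of different nodes add, across any number of cuts of different sizes.

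\textit{Paper Organization:} Section~\ref{sec_prob} sets up the model, and Section~\ref{sec_alg} describes the algorithm. Section~\ref{sec_analysis} proves both bounds. Section~\ref{sec_ex} derives optimal allocations, and Section~\ref{sec_con} discusses the scope of the result.

\textit{Notations:} Norms are Euclidean, and $\partial g$ is the subdifferential of $g$. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

\section{Problem Formulation}\label{sec_prob}

The nodes $\mc V=\{1,\dots,n\}$ must approximately solve
\begin{equation}\label{eq_prob}
\min_{y\in\mathbb R^d}\ g(y):=\sum_{i=1}^n g_i(y),
\end{equation}
where only node $i$ has access to $g_i$.

\begin{ass}\label{ass_cost}
Each $g_i:\mathbb R^d\to\mathbb R$ is convex, and
\[
\|s-s'\|\le L_i\|y-y'\|+G_i\qquad\text{for all } s\in\partial g_i(y),\ s'\in\partial g_i(y').
\]
The sum $g$ has a minimizer $y^*$ with $\|y^*\|\le R$. The constants $L_i,G_i\ge0$ and $R>0$ are known.
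\end{ass}

Throughout, we put
\[
\varphi_i(u):=L_iu^2+G_iu,\qquad S:=\sum_i G_i^2/N_i .
\]
For $\vartheta,u\ge0$ we have
\begin{equation}\label{eq_scale}
\min\{\vartheta,\vartheta^2\}\,\varphi_i(u)\le\varphi_i(\vartheta u)\le\max\{\vartheta,\vartheta^2\}\,\varphi_i(u).
\end{equation}

\subsection{CPU and Communication Model}

A run of a \textit{protocol} is a finite sequence of events of two kinds. In a \textit{query}, a node $i$ chooses a point $y$ and learns $g_i(y)$ and a subgradient at $y$. The choice of subgradient is part of the instance. In a \textit{message}, a node sends data of any length to a neighbor. The \textit{view} of a node consists of the answers and messages it has received.

A deterministic scheduler, which may inspect all views, chooses the kind and the participants of the next event, or stops the run. Its past choices form the \textit{schedule}, which all nodes know. Query points, message contents and the final output $\hat y_i$ of each node are arbitrary deterministic functions of that node's view and of the schedule so far. Whatever the answers are, node $i$ makes at most $N_i\ge1$ queries, and link $e$ carries at most $K_e$ messages in its two directions together. All budgets are integers. The minimax error is
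\[
\Err_d(N,K):=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \max_i\big(g(\hat y_i)-g(y^*)\big),
\]
where the instances are those of Assumption~\ref{ass_cost}. If a query at node $i$ takes $c_i>0$ cycles and $b$ cycles are available, the scheduling problem is
\begin{equation}\label{eq_sched}
\min_N\ \Err_d(N,K)\qquad\text{s.t.}\quad\sum_i c_iN_i\le b .
\end{equation}

\subsection{ML Objective}

Both training models of \cite{source} satisfy Assumption~\ref{ass_cost}. For linear regression, $G_i=0$ and $L_i$ is twice the squared spectral norm of the local data matrix. For a support vector machine with regularizer $\|\omega\|^2$, hinge weight $C$ and local samples $\chi_j$, one may take $L_i=2$ and $G_i=C\sum_j(1+\|\chi_j\|^2)^{1/2}$. The hinge loss need not be smoothed. A relay without data has $L_i=G_i=0$.

\subsection{Graph Theory}

\begin{ass}\label{ass_net}
The network $(\mc V,\mc E)$ is undirected and connected, and $K_e\ge7$ for every $e\in\mc E$.
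\end{ass}

The \textit{capacity} of a set $X\subseteq\mc V$ is the sum of $K_e$ over the links with exactly one end in $X$. For $i\ne j$, let $\lambda(i,j)$ be the least capacity of a set that contains $i$ but not $j$. Put $\lambda(i,i)=\infty$ and
\[
D(K):=\min_r\sum_{i\ne r}\varphi_i\big(R/\lambda(i,r)\big).
\]
A maximum of two nonnegative numbers is at least half their sum, so
\begin{equation}\label{eq_split}
\Phi(N,K)\le D(K)+\sum_i\varphi_i(R/N_i)+R\sqrt S\le2\Phi(N,K).
\end{equation}
We use two classical results.

\begin{lem}[\cite{gh}]\label{lem_gh}
There is a weighted tree on $\mc V$ such that $\lambda(i,j)$ is the least weight on the tree path from $i$ to $j$. Moreover, deleting any tree edge leaves two node sets whose capacity in the network equals the weight of that edge.
\end{lem}

\begin{lem}[\cite{bfj}; see also \cite{post}]\label{lem_bfj}
Consider a directed multigraph in which each node has equal in-degree and out-degree, a node $r$, and an integer $k\ge0$. There are $k$ arc-disjoint arborescences rooted at $r$, not necessarily spanning, such that each node $i\ne r$ lies in at least $\min\{k,\lambda'(r,i)\}$ of them. Here $\lambda'(r,i)$ is the maximum number of arc-disjoint paths from $r$ to $i$.
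\end{lem}

\section{The Proposed Networked Algorithm}\label{sec_alg}

Fix a root $r$ attaining the minimum in \eqref{eq_main}, and set
\begin{gather*}
m_i:=\lceil\nu_{i,r}/10\rceil,\qquad N_i':=\lceil N_i/2\rceil\ge m_i,\qquad M_i:=L_i+G_im_i/R,\\
\Lambda:=\sum_iM_i/m_i^2,\qquad \beta:=580\Lambda+2\sqrt S/R .
\end{gather*}
We assume $\Lambda>0$, since otherwise $g$ is constant.

\subsection{Routing: The Itinerary of the Token}

An \textit{itinerary} is a sequence of $J$ closed walks from $r$, called \textit{rounds}. Some nodes on each walk are declared \textit{active} in that round, and the others only forward the token. Every node is active in round~1. The active rounds of node $i$ split $\{1,\dots,J\}$ into consecutive segments, each beginning with one active round. Let $h_i(\ell)$ be the length of the segment containing $\ell$, divided by $J$. The itinerary is \textit{admissible} if
\begin{enumerate}
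\item[(I1)] each link $e$ is traversed at most $K_e-1$ times;
\item[(I2)] each node $i$ is active in at most $m_i$ rounds;
\item[(I3)] $\sum_iM_ih_i(\ell)^2\le48\Lambda$ for every round $\ell$.
\end{enumerate}
Lemma~\ref{lem_route} shows that an admissible itinerary exists. It depends only on the network, the budgets and the constants, and it is fixed before the run.

\subsection{Learning: One Iterate and Many Clocks}

The token carries an iterate $z$. Node $i$ keeps a clock $A_i\in[0,1]$, a weighted sum $U_i$ of iterates with total weight $A_i$, and a weighted mean $\bar s_i$ of its subgradients. There is also a global clock $\tau$ with its own sum $U_0$. All these variables start at zero. Each node runs an accelerated method on its own clock, which controls $g_i$ at the point $U_i/A_i$. These points differ from node to node, so the algorithm feeds back their mismatch with $U_0$. Define
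\begin{equation}\label{eq_v}
\theta_i:=A_i-\tau,\quad \eta_i:=U_0-U_i+\theta_iz,\quad
v:=\sum_{i}\theta_i\Big(\bar s_i+\frac{3M_i}{A_i}\eta_i\Big).
\end{equation}
Nodes with $A_i=0$ are omitted from every sum that has $A_i$ in a denominator.

A \textit{step} advances one clock by some $a>0$. If it is $A_i$, then node $i$ obtains a subgradient $s$ and updates its mean, using the new value of $A_i$:
\begin{equation}\label{eq_query}
s\in\partial g_i\Big(\frac{U_i+az}{A_i}\Big),\qquad \bar s_i\leftarrow\bar s_i+\frac a{A_i}(s-\bar s_i).
\end{equation}
If it is $\tau$, we put $s=0$. Let $U$ be the sum that belongs to the advanced clock. The step first adds $az$ to $U$, which restores every $\eta_j$ to its value before the step. With $v^\circ$ the resulting value of $v$, it then performs
\begin{equation}\label{eq_step}
\Delta:=\frac{v^\circ-v^{\rm old}-as}{\beta-\gamma},\qquad z\leftarrow z+\Delta,\qquad U\leftarrow U+a\Delta,
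\end{equation}
where $\gamma:=\sum_j3M_j\theta_j^{\rm old}\theta_j^{\rm new}/A_j^{\rm new}$. Substituting in \eqref{eq_v} shows that each $\eta_j$ changes by $\theta_j^{\rm old}\Delta$, so that $v^{\rm new}=v^\circ+\gamma\Delta$. Thus
\begin{equation}\label{eq_id}
\eta_j^{\rm new}=\eta_j^{\rm old}+\theta_j^{\rm old}\Delta,\qquad
as+v^{\rm old}-v^{\rm new}=-\beta\Delta .
\end{equation}

Each step is local. With $\zeta_i:=\bar s_i-3M_iU_i/A_i$, the vector $v$ is a linear combination of
\[
z,\qquad U_0,\qquad \sum_i\zeta_i,\qquad \sum_iA_i\zeta_i ,
\]
and its coefficients, like $\gamma$, are known before the run. The token consists of these four vectors. A node updates the last two by replacing its own terms.

\begin{algorithm}[ht]
\textbf{Input:} an admissible itinerary with $J$ rounds, and $M_i$, $N_i'$, $\beta$\;
\For{$\ell=1,\dots,J$}{
Move the token along walk $\ell$\;
At its first arrival at an active node $i$, raise $\sqrt{A_i}$ by $h_i(\ell)$ in $\lceil h_i(\ell)N_i'\rceil$ equal increments, with one step \eqref{eq_query}--\eqref{eq_step} for each\;
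Back at $r$, raise $\tau$ to $(\ell/J)^2$ with one step \eqref{eq_step}\;
}
\textbf{Return} $\hat y:=U_0$, sent to all nodes along a spanning tree\;
\caption{Learning under CPU and link budgets}\label{alg_1}
\end{algorithm}

\section{Analysis of Feasibility, Convergence and Optimality}\label{sec_analysis}

\subsection{Feasibility}

\begin{lem}\label{lem_route}
(\textbf{feasibility}) Under Assumption~\ref{ass_net} an admissible itinerary exists, and Algorithm~\ref{alg_1} respects all budgets.
\end{lem}

\begin{proof}
Replace each link by $K_e':=\lfloor(K_e-3)/4\rfloor\ge K_e/10$ arcs in each direction. By Menger's theorem, $\lambda'(r,i)\ge\lambda(i,r)/10\ge m_i-1$. Let $J_0:=\max_im_i$. Lemma~\ref{lem_bfj} gives $J_0-1$ trees containing $r$, with node $i$ in at least $m_i-1$ of them. Declare $i$ active in exactly $m_i-1$ of these.

Round~1 is a depth-first tour of a spanning tree, with all nodes active. It is followed by depth-first tours of the $J_0-1$ trees in uniformly random order. Link $e$ is traversed at most $2+4K_e'\le K_e-1$ times, so (I1) and (I2) hold.

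The segment lengths of a node with $m_i=m$ form a uniformly random composition of $J_0$ into $m$ positive parts. There are $\binom{J_0-1}{m-1}$ compositions. For a given part $Y$, the sum of $\binom{Y+2}3$ over all of them is the coefficient of $x^{J_0}$ in $x^m(1-x)^{-m-3}$, namely $\binom{J_0+2}{m+2}$. Hence
\[
\mathbb E\,Y^3\le6\,\frac{J_0(J_0+1)(J_0+2)}{m(m+1)(m+2)}\le\frac{6J_0^3}{m^3}.
\]
The average of $h_i(\ell)^2$ over $\ell$ is the sum of $(Y/J_0)^3$ over the parts, so its expectation is at most $6/m_i^2$. We can therefore fix an order for which the average of $\sum_iM_ih_i(\ell)^2$ is at most $6\Lambda$. Call a round \textit{good} if this sum is at most $12\Lambda$. The number $J$ of good rounds is at least $J_0/2$.

Merge every other round into the next good round, and delete the rounds after the last good one. A node is active in a merged round if it was active in one of its parts. Each new segment then corresponds to the good rounds of one old segment. So $h_i$ at most doubles at each good round, which gives (I3). Properties (I1) and (I2) are preserved, and all nodes are still active in the first round.

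The final broadcast adds at most one message per link. The normalized segment lengths of node $i$ sum to one, so it makes fewer than $N_i'+m_i\le2N_i'\le N_i+1$ queries.
\end{proof}

Before and after every step of round $\ell$, we have $0\le\sqrt{A_i}-\sqrt\tau\le h_i(\ell)$, and so $0\le\theta_i\le2h_i(\ell)\sqrt{A_i}$. By (I3),
\begin{equation}\label{eq_skew}
\sum_i\frac{3M_i\theta_i^2}{A_i}\le576\Lambda,\qquad\gamma\le576\Lambda<\beta .
\end{equation}
In particular, \eqref{eq_step} is well defined. A query raises $\sqrt{A_i}$ by at most $1/N_i'$, so
\begin{equation}\label{eq_a}
a\le2\sqrt{A_i^{\rm new}}/N_i'\le4/N_i .
\end{equation}
At the end of the run all clocks equal one.

\subsection{Convergence}

Put $\delta_i:=G_iR/(2m_i)$. If $M_i=0$, then $g_i$ is affine and each fraction below with denominator $M_i$ has numerator zero; we read it as zero. The next lemma treats a nonsmooth function as an inexactly smooth one, as in \cite{dgn}.

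\begin{lem}\label{lem_ineq}
For $s\in\partial g_i(y)$ and $s'\in\partial g_i(y')$,
\begin{equation}\label{eq_ineq}
\frac{\|s-s'\|^2}{2M_i}-\delta_i\le g_i(y')-g_i(y)-\ip s{y'-y}\le\frac{L_i}2\|y'-y\|^2+G_i\|y'-y\| .
\end{equation}
\end{lem}

\begin{proof}
The upper bound follows by integrating Assumption~\ref{ass_cost} along the segment from $y$ to $y'$. It is at most $\frac{M_i}2\|y'-y\|^2+\delta_i$. The function $f:=g_i-\ip s\cdot$ is minimized at $y$ and has subgradient $s'-s$ at $y'$. Therefore
\[
f(y)\le f\big(y'-(s'-s)/M_i\big)\le f(y')-\|s'-s\|^2/(2M_i)+\delta_i . \qedhere
\]
\end{proof}

Number the steps $t=1,\dots,T$. Let $a_t,s_t,\Delta_t$ belong to step $t$, and let $z_t,v_t$ be the values after it. Let $W_i:=\sum a_t\|s_t-\bar s_i\|^2$, where the sum runs over the queries that node $i$ has made so far and $\bar s_i$ is the current mean. Define
\[
\Psi_i:=\ip{\bar s_i}{\eta_i}+\frac{3M_i\|\eta_i\|^2}{2A_i}-\frac{W_i}{2M_i},
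\]
with $\Psi_i:=0$ while $A_i=0$.

\begin{lem}\label{lem_pot}
At the end of the run,
\[
\sum_i\Psi_i\le\sum_{t=1}^T\Big(\ip{v_{t-1}-v_t}{z_t-y^*}+288\Lambda\|\Delta_t\|^2\Big).
\]
\end{lem}

\begin{proof}
Split the change of $\sum_i\Psi_i$ in step $t$ into two parts. First change each $\eta_i$ as in \eqref{eq_id}, keeping $\bar s_i,A_i,W_i$ fixed. By \eqref{eq_v} and \eqref{eq_skew}, this adds at most $\ip{v_{t-1}}{\Delta_t}+288\Lambda\|\Delta_t\|^2$.

Next, if the step is a query of node $i$, change $A_i$ from $A$ to $A'=A+a_t$ and update $\bar s_i$ and $W_i$. If $A=0$, then $\eta_i=0$ and $W_i$ stays zero, so $\Psi_i$ stays zero. Otherwise put $u:=s_t-\bar s_i^{\rm old}$. Then $W_i$ grows by $a_t(A/A')\|u\|^2$, and $\Psi_i$ changes by
\[
\frac{a_t}{A'}\Big(\ip u{\eta_i}-\frac{3M_i\|\eta_i\|^2}{2A}-\frac{A\|u\|^2}{2M_i}\Big)\le0 .
\]
Finally, $v_0=v_T=0$, so summation by parts gives $\sum_t\ip{v_{t-1}}{\Delta_t}=\sum_t\ip{v_{t-1}-v_t}{z_t-y^*}$.
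\end{proof}

\begin{theorem}\label{thm_upper}
(\textbf{convergence}) Under Assumptions~\ref{ass_cost}--\ref{ass_net}, in every dimension, the output of Algorithm~\ref{alg_1} satisfies
\[
g(\hat y)-g(y^*)\le582\Lambda R^2+4R\sqrt S\le2^{16}\,\Phi(N,K).
\]
\end{theorem}

\begin{proof}
Choose $s_i^*\in\partial g_i(y^*)$ with $\sum_is_i^*=0$. We begin with the usual estimate for an accelerated step \cite{lan12}. Let step $t$ be a query of node $i$ at a point $p$, changing $(A_i,U_i)$ from $(A,U)$ to $(A',U')$. Then $U'=U+a_tz_t$ and $U'/A'-p=a_t\Delta_t/A'$. Let $f(y):=g_i(p)+\ip{s_t}{y-p}\le g_i(y)$. By \eqref{eq_a}, $L_ia_t^2/(2A')\le2M_i/m_i^2\le2\Lambda$. The upper bound in \eqref{eq_ineq} thus gives
\[
A'g_i(U'/A')\le Ag_i(U/A)+a_tf(z_t)+2\Lambda\|\Delta_t\|^2+a_tG_i\|\Delta_t\|,
\]
where the first term on the right is absent if $A=0$. The lower bound in \eqref{eq_ineq} gives
\[
f(z_t)\le g_i(y^*)+\ip{s_t}{z_t-y^*}-\|s_t-s_i^*\|^2/(2M_i)+\delta_i .
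\]
Sum over the queries of node $i$, whose weights add up to one. With all variables at their final values,
\begin{equation}\label{eq_node}
g_i(U_i)-g_i(y^*)\le\Omega_i+\delta_i-\frac{W_i+\|\bar s_i-s_i^*\|^2}{2M_i},
\end{equation}
where $\Omega_i$ is the sum of $a_t\ip{s_t}{z_t-y^*}+2\Lambda\|\Delta_t\|^2+a_tG_i\|\Delta_t\|$ over those queries.

We now pass from $U_i$ to $\hat y=U_i+\eta_i$. For $\hat s_i\in\partial g_i(\hat y)$, convexity and Young's inequality give
\[
g_i(\hat y)-g_i(U_i)\le\ip{\hat s_i}{\eta_i}
\le\ip{\bar s_i}{\eta_i}+\frac{3M_i}2\|\eta_i\|^2+\frac{\|\bar s_i-s_i^*\|^2}{2M_i}+\frac{\|\hat s_i-s_i^*\|^2}{4M_i}.
\]
By \eqref{eq_ineq}, the last term is at most $\frac12\big(g_i(\hat y)-g_i(y^*)-\ip{s_i^*}{\hat y-y^*}+\delta_i\big)$. Adding \eqref{eq_node} and summing over $i$ yields
\[
\tfrac12\big(g(\hat y)-g(y^*)\big)\le\sum_i\big(\Omega_i+\Psi_i+\tfrac32\delta_i\big).
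\]
Apply Lemma~\ref{lem_pot}. By \eqref{eq_id}, the inner products add up to
\[
-\beta\sum_t\ip{\Delta_t}{z_t-y^*}\le\frac{\beta R^2}2-\frac\beta2\sum_t\|\Delta_t\|^2 .
\]
The other quadratic terms total at most $290\Lambda\sum_t\|\Delta_t\|^2$, and $\beta/2=290\Lambda+\sqrt S/R$. If $S>0$, a query of node $i$ therefore leaves at most
\[
a_tG_i\|\Delta_t\|-\frac{\sqrt S}R\|\Delta_t\|^2\le\frac{Ra_t^2G_i^2}{4\sqrt S}.
\]
By \eqref{eq_a} these terms sum to at most $R\sqrt S$. If $S=0$, they are absent. Since $\sum_i\delta_i\le\Lambda R^2/2$, the first claim follows. For the second, \eqref{eq_scale} gives $\Lambda R^2=\sum_i\varphi_i(R/m_i)\le100\sum_i\varphi_i(R/\nu_{i,r})$.
\end{proof}

\subsection{Optimality}

Lemmas~\ref{lem_anchor}--\ref{lem_cpu} need only a connected network with integer budgets $K_e\ge1$. Put
\[
B:=128,\qquad u_k:=RB^{-k},\qquad\mu_k(X):=\sum_{i\in X}\varphi_i(u_k).
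\]
By \eqref{eq_scale}, $\mu_{k+1}\le\mu_k/B$. The hard instance will force information to return repeatedly to a set $Z$ of nodes. The first lemma finds a set $Z$ that is both heavy enough for this and hard to reach.

\begin{lem}\label{lem_anchor}
Suppose $D(K)>0$. There are an integer $k^*\ge0$ with $B^{k^*}\le B\sum_eK_e$ and disjoint node sets $Z,P_0,\dots,P_{k^*}$ such that, with $\alpha_k:=\mu_k(P_k)$ and $\alpha:=\sum_k\alpha_k$:
\begin{enumerate}
\item[(i)] each $i\in P_k$ lies in a set $X_i$ that is disjoint from $Z$ and has capacity at most $B^k$;
\item[(ii)] $\alpha\ge D(K)/(24B^2)$;
\item[(iii)] $\sum_k\alpha_kB^{k-k^*}\le3\mu_{k^*}(Z)$.
\end{enumerate}
\end{lem}

\begin{proof}
Call $C_k(j):=\{i:\lambda(i,j)>B^k\}$ the \textit{$k$-cluster} of $j$. The $k$-clusters are the components of the tree of Lemma~\ref{lem_gh} after its edges of weight at most $B^k$ are deleted. Also $C_{-1}(j)=\mc V$. Put
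\[
H_k(j):=\mu_k(\mc V\setminus C_k(j)),\qquad H(j):=\sum_{k\ge0}H_k(j),
\]
and let $o$ minimize $H$. Rounding each $\lambda(i,o)$ up to a power of $B$ gives $D(K)\le B^2H(o)$. Since $2^kH_k(o)\to0$, some $k^*$ maximizes $2^kH_k(o)$. Write $\mu:=\mu_{k^*}$, $H_*:=H_{k^*}(o)>0$, $C:=C_{k^*}(o)$ and $\bar C:=C_{k^*-1}(o)$.

By the choice of $k^*$ we have $\mu(\mc V\setminus\bar C)\le2H_*/B$, and so $\mu(\bar C\setminus C)\ge\frac34H_*$. In particular $\bar C\ne C$, which gives the bound on $B^{k^*}$. Let $C'\subseteq\bar C$ be any other $k^*$-cluster and take $j\in C'$. The nodes $j$ and $o$ have the same $k$-cluster for $k<k^*$, so
\[
0\le H(j)-H(o)\le\sum_{k\ge k^*}\mu_k(C)-\mu(C')\le2\mu(C)-\mu(C').
\]
Hence $\mu(\bar C\setminus C')\ge\mu(\bar C)/3\ge H_*/4$. Thus removing any one $k^*$-cluster from $\bar C$ leaves $\mu$-weight at least $H_*/4$.

In the subtree $\bar C$, contract the $k^*$-clusters and remove a weighted centroid. Each remaining branch has weight at most $\mu(\bar C)/2$, and their total weight $W$ is at least $H_*/4$. If some branch has weight at least $W/3$, let $P_{k^*}$ be that branch. Otherwise add branches to $P_{k^*}$ until its weight first reaches $W/3$. In both cases $H_*/12\le\alpha_{k^*}\le\frac23\mu(\bar C)$. Put
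\[
Z:=\bar C\setminus P_{k^*},\qquad P_k:=C_{k-1}(o)\setminus C_k(o)\quad(0\le k<k^*).
\]
Then $\mu(Z)\ge\mu(\bar C)/3\ge H_*/4$ and $\alpha_{k^*}\le2\mu(Z)$.

(i) For $i\in P_{k^*}$, use the cut given by the tree edge joining its branch to the centroid. For $i\in P_k$ with $k<k^*$, use a minimum cut between $i$ and $o$. Its capacity is at most $B^k$, so it cannot split $C_k(o)\supseteq Z$.

(ii) For $k<k^*$ we have $H_k(o)\le\sum_{l\le k}B^{l-k}\alpha_l$. Also $\sum_{k\ge k^*}H_k(o)\le2H_*\le24\alpha_{k^*}$. Hence $H(o)\le24\alpha$.

(iii) For $k<k^*$ we have $\alpha_k\le H_k(o)\le2^{k^*-k}H_*\le4\cdot2^{k^*-k}\mu(Z)$. So the sum is at most $(2+4/63)\mu(Z)$.
\end{proof}

The next inequality is what makes bottlenecks of different sizes add. It concerns a sequence that falls from one to zero and is compared with step functions at many resolutions.

\begin{lem}\label{lem_chain}
Let $k$ range over a finite set of nonnegative integers. Let the numbers $p_k>0$ sum to one, and put $n_k:=5B^k$. Let the sets $Q_k$ increase with $k$ and satisfy $\{0,T\}\subseteq Q_k\subseteq\{0,\dots,T\}$ and $|Q_k|\le n_k+1$. Define
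\begin{equation}\label{eq_w}
w_t:=\sum_{k:\,t\in Q_k}p_k/n_k .
\end{equation}
A $k$-interval is a set $\{t',\dots,t\}$ whose ends are consecutive elements of $Q_k$. For a real sequence with $x_0=1$ and $x_T=0$, put
\[
E_k:=\sum_{k\text{-intervals }I}\ \min_c\sum_{t\in I}w_t(x_t-c)^2 .
\]
Then $\sum_kp_kn_k\sqrt{E_k}\ge1/256$.
\end{lem}

\begin{proof}
Let $c_I$ be a minimizing constant for $I$, and put
\[
\Gamma_{I,l}:=\sum_{t\in I\cap Q_l}(x_t-c_I)^2,\qquad
F_{kl}:=\frac{n_k^2}{n_l}\sum_{k\text{-intervals }I}\Gamma_{I,l}.
\]
Then $n_k^2E_k=\sum_lp_lF_{kl}$. By concavity of the square root, it suffices to show that $\Theta:=\sum_{k,l}p_kp_l\sqrt{F_{kl}}\ge1/256$.

The \textit{increment} of $\{t',\dots,t\}$ is $|x_t-x_{t'}|$. Let $V_k(\sigma)$ be the largest total increment of at most $\sigma n_k$ distinct $k$-intervals. Clearly $V_k(1)\ge1$. Comparing both ends of each interval with $c_I$ and using the Cauchy--Schwarz inequality gives
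\begin{equation}\label{eq_diag}
V_k(\sigma)\le\sqrt{2\sigma F_{kk}} .
\end{equation}
For $l>k$ we claim that
\begin{equation}\label{eq_off}
V_k(\sigma)\le V_l(\sigma/64)+16\sqrt{\sigma F_{kl}} .
\end{equation}
Put $j:=B^{l-k-1}$ and consider a $k$-interval $I$. If it consists of fewer than $2j$ $l$-intervals, bound its increment by the sum of theirs. Otherwise choose, among the first $j$ points of $I\cap Q_l$, one that minimizes $|x_t-c_I|$, and do the same among the last $j$ points. The two chosen values of $x$ differ by at most $\sqrt{2\Gamma_{I,l}/j}$. In both cases, the increment of $I$ is at most $\sqrt{2\Gamma_{I,l}/j}$ plus the increments of at most $2j$ distinct $l$-intervals inside $I$. Sum over at most $\sigma n_k$ intervals $I$. This uses at most $2j\sigma n_k=\sigma n_l/64$ $l$-intervals, and the square roots add up to at most $\sqrt{2B\sigma F_{kl}}$. This proves \eqref{eq_off}.

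Divide $(0,1]$ into consecutive pieces of lengths $p_k$, with larger $k$ closer to zero. For $s=0,1,\dots$, draw independent uniform points of $(2^{-s-1},2^{-s}]$, and let $k_s$ label the piece that contains the $s$-th point. Then $k_s$ is nondecreasing and $\mathbb P(k_s=k)\le2^{s+1}p_k$. Start from $V_{k_0}(1)\ge1$ and apply \eqref{eq_off} while $k_{s+1}>k_s$. At the first $s$ with $k_{s+1}=k_s$, apply \eqref{eq_diag}. This gives
\[
1\le16\sum_{s\ge0}8^{-s}\sqrt{F_{k_sk_{s+1}}} .
\]
Taking expectations, $1\le16\sum_s8^{-s}2^{2s+3}\,\Theta=256\,\Theta$.
\end{proof}

The hard instance uses three known ideas: a chain whose terms alternate between machines \cite{arjevani}, giving each term to the half of the functions not yet queried \cite{ws}, and following information along the dependencies of a computation \cite{graphoracle}. Here one chain must be hard for all the cuts of Lemma~\ref{lem_anchor} at once.

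\begin{lem}\label{lem_link}
(\textbf{link budgets}) If $d$ is large enough in terms of the budgets, then every protocol has an instance on which $g(\hat y_i)-g(y^*)\ge2^{-48}D(K)$ for all nodes $i$.
\end{lem}

\begin{proof}
Assume $D(K)>0$ and apply Lemma~\ref{lem_anchor}. Call $P_k$ \textit{class} $k$, and discard the classes with $\alpha_k=0$. Give $i\in P_k$ the weight $\pi_i:=\varphi_i(u_k)/\alpha$, so that class $k$ has weight $p_k:=\alpha_k/\alpha$.

\textit{Step 1: Bookkeeping.} The following rules apply to any schedule that respects the budgets, and they depend on nothing else in the run. They create \textit{ticks} $t=0,1,\dots$, sets $Q_k$ of ticks, and intervals of integers that are \textit{held} by nodes. Each node has a \textit{level} $\kappa_i$, which will be the number of hidden vectors on which its view may depend. Initially $Q_k=\{0\}$, all levels are zero, and no node is marked.

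To \textit{close} class $k$, create the next tick $t$ and give the interval $\{2t-1,2t\}$ to every node of $Z$. Then, for each class $l\ge k$, give the \textit{block} $\{2\max Q_l,\dots,2t-1\}$ to all unmarked nodes of $P_l$, add $t$ to $Q_l$, and erase the marks in $P_l$. Events are processed as follows.
\begin{enumerate}
\item[(a)] A message from $j$ to $i$ replaces $\kappa_i$ by $\max\{\kappa_i,\kappa_j\}$.
\item[(b)] A query by an unmarked $i\in P_k$ with $\kappa_i\ge2\max Q_k$ is an \textit{exposure}. If $i$ and the marked nodes of $P_k$ together weigh at least $p_k/2$, the exposure closes class $k$. Otherwise it marks $i$.
\item[(c)] At every query by a node $i$, after rule (b), if $\kappa_i$ lies in an interval held by $i$, raise $\kappa_i$ to the right end of that interval.
\end{enumerate}
After the last event, close the class of smallest index. This creates the final tick $T$.

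The sets $Q_k$ increase with $k$, and the intervals held by one node are disjoint. The marked nodes of class $k$ always weigh less than $p_k/2$, so the holders of each of its blocks weigh at least $p_k/2$. No level exceeds twice the latest tick, and the final levels are at most $2T-2$.

\textit{Step 2: There are few ticks.} Fix $i\in P_k$. It has at most one exposure in each period during which $\max Q_k$ keeps a fixed value $t'$. Suppose $t'\ge1$. Just after the event that created $t'$, all levels are below $2t'$. A query outside $Z$ can lift a level from below $2t'$ to at least $2t'$ only through a block that contains both $2t'-1$ and $2t'$. Such a block belongs to a class $l<k$, and its creation ends the period. Since $X_i\cap Z=\emptyset$, an exposure of $i$ in this period must be preceded by a message into $X_i$ in the same period.

So $i$ has at most $B^k+1$ exposures. Each closing of class $k$ by rule (b) requires exposures of total weight at least $p_k/2$ within one period. There are thus at most $2(B^k+1)\le4B^k$ such closings, and
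\[
|Q_k\setminus\{0\}|\le1+4\sum_{l\le k}B^l\le n_k .
\]
Define $w_t$ by \eqref{eq_w}. Its value is positive and is fixed when tick $t$ is created, and $\sum_{t\ge1}w_t\le1$.

\textit{Step 3: The losses.} Let $e_1,\dots,e_{2n_{k^*}}$ be orthonormal vectors, to be chosen in Step~4. Put
\[
y^*:=\frac R{\sqrt2}\sum_{j=1}^{2T}\sqrt{w_{\lceil j/2\rceil}}\;e_j,\qquad
\xi_0(y):=1,\qquad \xi_j(y):=\frac{\sqrt2\,\ip y{e_j}}{R\sqrt{w_{\lceil j/2\rceil}}}\quad(j\ge1).
\]
For a family $\mc I$ of disjoint intervals, define $q(y;\mc I)\ge0$ by
\[
q(y;\mc I)^2:=\frac{R^2}2\sum_{I\in\mc I}\min_c\sum_{j\in I}w_{\lceil j/2\rceil}\big(\xi_j(y)-c\big)^2 .
\]
The vector with entries $R\sqrt{w_{\lceil j/2\rceil}/2}\,(\xi_j-1)$ equals $(0,\ip{y-y^*}{e_1},\ip{y-y^*}{e_2},\dots)$, and $q$ is the norm of an orthogonal projection of it. Hence $q(y;\mc I)=\|\Pi(y-y^*)\|$ for a linear map $\Pi$ of norm at most one.

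Let $\mc I_i$ be the family held by $i$ at the end, which may be empty, and put
\[
g_i(y):=\tfrac12\varphi_i\big(q(y;\mc I_i)\big).
\]
The oracle returns the gradient where $q>0$ and the zero subgradient where $q=0$. These losses satisfy Assumption~\ref{ass_cost}, with $\|y^*\|\le R$ and $g(y^*)=0$. An interval on which $\xi(y)$ vanishes contributes nothing to $\Pi(y-y^*)$, so it does not affect the answer at $y$.

\textit{Step 4: Hiding the vectors.} For every schedule, consider the simulated run in which a query of node $i$ is answered using only the intervals that $i$ currently holds inside $[0,\kappa_i]$, with $\kappa_i$ taken after rule (c). By induction over the events, the view of a node of level $\kappa$ depends only on the schedule so far and on $e_1,\dots,e_\kappa$. The same is true of its next query point and of its output.

We can therefore choose $e_1,e_2,\dots$ in turn, with $e_j$ orthogonal to the earlier vectors and to every query point and output that a node of level below $j$ produces under any schedule. There are finitely many schedules, so this is possible once $d$ exceeds a number that depends only on the budgets.

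Now let the scheduler of the protocol drive the simulated run, and let the $g_i$ be the losses of the resulting schedule. We check that the simulated answers are the true ones. Consider a query that node $i$ makes at level $\kappa$, and an interval $I\in\mc I_i$.
\begin{itemize}
\item If $\min I>\kappa$, then $\xi$ vanishes on $I$ at the query point, so $I$ has no effect.
\item If $\min I\le\kappa$, then $i$ already holds $I$ after rule (b). This is clear for $i\in Z$. For $i\in P_k$, the only block in question that was not assigned before the query starts at $2\max Q_k$. Since $i$ eventually holds it, $i$ is neither marked already nor marked by this query. So the query closes class $k$ and assigns $I$. In every case, rule (c) then ensures that the simulated answer uses $I$.
\end{itemize}
The simulated run is thus the true run on these losses.

\textit{Step 5: The error.} Evaluate all quantities at the output $\hat y$ of any node. Put $q_i:=q(\hat y;\mc I_i)$, and let $q_Z$ be the common value of $q_i$ on $Z$. Let $\bar q_k$ be the value of $q$ for the family of all blocks of class $k$. For $i\in P_k$ we have $q_i\le\bar q_k$, and Step~1 gives $\sum_{i\in P_k}\pi_iq_i^2\ge p_k\bar q_k^2/2$. Hence
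\[
\sum_{i\in P_k}\pi_iq_i\ge p_k\bar q_k/2 .
\]
Apply Lemma~\ref{lem_chain} to $x_t:=\xi_{2t}$, which has $x_0=1$ and $x_T=0$. The block of a $k$-interval $\{t',\dots,t\}$ contains the indices $2t',2t'+2,\dots,2t-2$, and it contains $2t-1$ in place of $2t$. Also $q_Z^2=\frac{R^2}4\sum_{t\ge1}w_t(\xi_{2t}-\xi_{2t-1})^2$. The triangle inequality gives $R\sqrt{E_k}\le2(\bar q_k+q_Z)$. With $c_0:=2^{-13}$, we obtain
\[
2\sum_k\sum_{i\in P_k}\pi_i\frac{q_i}{u_k}+\sum_kp_k\frac{q_Z}{u_k}\ge\frac1{2560}>3c_0 .
\]
So the double sum or the single sum is at least $c_0$.

In the first case, use \eqref{eq_scale} and $\min\{\vartheta,\vartheta^2\}\ge c_0\vartheta-c_0^2/4$ with $\vartheta=q_i/u_k$. This gives $2g(\hat y)\ge\frac34c_0^2\alpha$.

In the second case, put $\vartheta:=q_Z/u_{k^*}$, so that $\vartheta\sum_kp_kB^{k-k^*}\ge c_0$. Then $\vartheta\ge c_0$, and Lemma~\ref{lem_anchor}(iii) gives $\vartheta\mu_{k^*}(Z)\ge c_0\alpha/3$. Hence $2g(\hat y)\ge\min\{\vartheta,\vartheta^2\}\mu_{k^*}(Z)\ge c_0^2\alpha/3$.

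In both cases $g(\hat y)\ge c_0^2\alpha/6\ge2^{-48}D(K)$, by Lemma~\ref{lem_anchor}(ii).
\end{proof}

\begin{lem}\label{lem_cpu}
(\textbf{CPU budgets}) If $d$ is large enough in terms of the budgets, then
\[
\Err_d(N,K)\ge\max\Big\{2^{-51}\sum_i\varphi_i(R/N_i),\ R\sqrt{S/8}\Big\}.
\]
\end{lem}

\begin{proof}
For the first bound, form a star whose center has no data. For each $i$ attach two leaves, each with constants $(L_i/2,G_i/2)$, query budget $N_i$ and link budget $2N_i$. Let $g_i$ be the sum of the losses at these two leaves. The center can simulate any protocol for the original network: it answers a query to $g_i$ by sending the point to both leaves and adding their replies. For every root of the star, at least one leaf of each pair differs from the root and is separated from it by a cut of capacity $2N_i$. So the star has $D\ge\frac18\sum_i\varphi_i(R/N_i)$, and Lemma~\ref{lem_link} applies to the output of its center.

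The second bound is a direct sum of the construction of \cite{ny}. Assume $S>0$, put $\sigma_i:=RG_i/(N_i\sqrt{2S})$, and let
\[
g_i(y):=\frac{G_i}2\max\Big\{0,\ \max_{1\le k\le N_i+1}\big(\sigma_i-\ip{e_{i,k}}y\big)\Big\}.
\]
Choose the unit vector $e_{i,k}$ at the $k$-th query of node $i$, orthogonal to all earlier vectors and to all query points so far, including the current one. Choose the remaining vectors in the same way at the end, orthogonal also to the outputs. At the $k$-th query, all pieces of index at least $k$ equal $\sigma_i$. The oracle that uses the smallest maximizing index therefore needs only $e_{i,1},\dots,e_{i,k}$. The point $y^*:=\sum_{i,k}\sigma_ie_{i,k}$ has $g(y^*)=0$ and $\|y^*\|^2\le2\sum_iN_i\sigma_i^2=R^2$. Every output is orthogonal to all $e_{i,N_i+1}$, so its loss is at least $\frac12\sum_iG_i\sigma_i=R\sqrt{S/8}$.
\end{proof}

\begin{theorem}\label{thm_main}
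(\textbf{optimality}) Under Assumptions~\ref{ass_cost}--\ref{ass_net}, there is a $d_0$, depending only on the network and its budgets, such that for all $d\ge d_0$,
\[
2^{-52}\,\Phi(N,K)\le\Err_d(N,K)\le2^{16}\,\Phi(N,K).
\]
In particular, communication and computation separate:
\begin{equation}\label{eq_sep}
\Err_d(N,K)\asymp D(K)+\sum_i\varphi_i(R/N_i)+R\sqrt S .
\end{equation}
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm_upper}, with feasibility from Lemma~\ref{lem_route}. By \eqref{eq_split} and Lemmas~\ref{lem_link} and~\ref{lem_cpu}, $\Phi\le(2^{48}+2^{51}+3)\Err_d$. Relation \eqref{eq_sep} follows from \eqref{eq_split}.
\end{proof}

\begin{rem}
We have not optimized the constants. For adaptive schedulers our $d_0$ is exponential in the budgets. If the schedule is fixed in advance, as in Algorithm~\ref{alg_1} and in synchronous gossip methods, Step~4 of Lemma~\ref{lem_link} involves one schedule only. A dimension of order $\sum_iN_i+\sum_eK_e$ then suffices.
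\end{rem}

\begin{rem}
Theorem~\ref{thm_main} also holds on a time-varying topology in which each link of $\mc E$ is available infinitely often. The token waits for its next link, which changes no count, and restricting the schedules cannot weaken the lower bound.
\end{rem}

\section{Applications}\label{sec_ex}

The results of this section are analytic, and the dimension is taken large enough for Theorem~\ref{thm_main}.

\subsection{Optimal CPU Allocation}

Put $\omega_1:=\sum_ic_i^{2/3}L_i^{1/3}$, $\omega_2:=\sum_i\sqrt{c_iG_i}$ and $\omega_3:=\sum_i\sqrt{c_i}\,G_i$.

\begin{cor}\label{cor_cpu}
If $b\ge4\sum_ic_i$, the optimal value of \eqref{eq_sched} is within absolute constant factors of
\[
D(K)+\frac{R^2\omega_1^3}{b^2}+\frac{R\omega_2^2}b+\frac{R\omega_3}{\sqrt b}.
\]
On every network, this order is attained by
\[
N_i=\max\Big\{1,\Big\lceil\frac b{4c_i}\Big(\frac{c_i^{2/3}L_i^{1/3}}{\omega_1}+\frac{\sqrt{c_iG_i}}{\omega_2}+\frac{\sqrt{c_i}\,G_i}{\omega_3}\Big)\Big\rceil\Big\},
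\]
where a term with zero denominator is omitted.
\end{cor}

\begin{proof}
If $\sum_ic_iN_i\le b$, H\"older's inequality gives $\sum_iL_i/N_i^2\ge\omega_1^3/b^2$, $\sum_iG_i/N_i\ge\omega_2^2/b$ and $S\ge\omega_3^2/b$. The stated allocation uses at most $3b/4+\sum_ic_i\le b$ cycles. It meets these three bounds within factors $16$, $4$ and $4$. Now apply \eqref{eq_sep}.
\end{proof}

For regression, the number of queries should thus be proportional to $(L_i/c_i)^{1/3}$. The links can be provisioned from the same formula. A minimum cut is a concave function of $K$, so for each root the expression in \eqref{eq_main} is convex in real-valued budgets $(N,K)$.

\subsection{Losses of Equal Difficulty}

\begin{cor}\label{cor_equal}
Let $n\ge2$, $L_i=L/n$ and $G_i=G/n$, and suppose $\varrho:=R\sqrt{L/\epsilon}+GR/\epsilon\ge1$. On any connected graph, where links may be left unused, budgets that allow error $\epsilon$ must satisfy
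\[
\sum_eK_e=\Omega(n\varrho),\qquad\sum_iN_i=\Omega\big(n\varrho+G^2R^2/\epsilon^2\big).
\]
Algorithm~\ref{alg_1} attains both orders simultaneously.
\end{cor}

\begin{proof}
Single-node cuts give $\sum_{i\ne r}\lambda(i,r)\le2\sum_eK_e$ for every $r$. The lower bounds follow from \eqref{eq_sep}, from Jensen's inequality for $x\mapsto\varphi_i(R/x)$, and from $S\ge G^2/\sum_iN_i$. For the upper bound, use a spanning tree with $K_e$ of order $\varrho$ and take $N_i$ of order $\varrho+G^2R^2/(n\epsilon^2)$.
\end{proof}

Table~\ref{tab_comp} compares the totals for nonsmooth losses. The method of \cite{scaman18} is designed to minimize parallel time, which is a different resource.

\begin{table}[ht]
\centering\small
\caption{Orders of the total resources for error $\epsilon$ when $L=0$ and $G=R=1$. Here $\chi$ is the condition number of the gossip matrix.}\label{tab_comp}
\begin{tabular}{|l|c|c|}
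\hline
Method & Messages & Queries\\ \hline
Subgradient descent over a spanning tree & $n/\epsilon^2$ & $n/\epsilon^2$\\ \hline
Primal--dual with local steps \cite{scaman18} & $|\mc E|\sqrt\chi/\epsilon$ & $n/\epsilon^2$\\ \hline
Algorithm~\ref{alg_1}, and the lower bound & $n/\epsilon$ & $n/\epsilon+1/\epsilon^2$\\ \hline
\end{tabular}
\end{table}

When the link budgets are prescribed, many thin links can replace a few thick ones. On the complete graph with seven messages per link, $\lambda(i,r)=7(n-1)$. With $L_i=L/n$, $G_i=0$ and $N_i\ge n$, the minimax error is then of order $LR^2/n^2$, although the budgets allow only three rounds in which all neighbors exchange messages.

\section{Conclusions}\label{sec_con}

\subsection{Concluding Remarks}

Theorem~\ref{thm_main} gives the value, for convex learning, of an allocation of CPU time and traffic. Up to absolute constants, the topology matters only through the minimum cuts to one root, and the CPU allocation can be chosen without knowing the topology. The theorem concerns deterministic protocols in high dimension, with known constants and exact messages. It counts queries and messages and makes no claim about elapsed time; Algorithm~\ref{alg_1} is sequential.

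\subsection{Future Directions}

Randomized protocols can do better than \eqref{eq_main} even with free communication \cite{ws}, and their minimax error on a general network is not determined here. Directed networks need a different routing argument, because our tours use each tree edge in both directions. It would also be useful to count bits in place of messages, for example with the log-scale quantizer of \cite{source}, and to add a deadline as a third budget.

\end{document}
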